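\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bh}{\widehat{\bm{\beta}}}
\newcommand{\bs}{\bm{\beta}^{*}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Sc}{\bm{S}}
\newcommand{\Ph}{\widehat{P}^{\gamma}}
\newcommand{\Pd}{\widehat{P}^{\mathrm{DIFF}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Sharp dimension limits for the penalized logistic generalized regression estimator with normal auxiliary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized logistic generalized regression estimator is studied when the number of auxiliary variables, $d$, diverges more slowly than the sample size, $n$. The design is simple random sampling, the auxiliary variables are normal, the logistic model is correct with fixed signal strength, and the penalty parameter is nonrandom and $o(\sqrt N)$ for population size $N\asymp n$. An explicit second order bias is derived. Overfitting moves the estimate toward one half by an amount of order $(d/n)^2$, and the penalty moves it the other way. Unless the model proportion is exactly one half, the central limit theorem therefore holds if and only if $d=o(n^{3/4})$, for the ridge penalty and for the lasso with boundedly many nonzero true coefficients. With dense coefficients, it holds for all such lasso penalties if and only if $d=O(n^{2/3})$. On the same populations, the estimator based on the incorrect linear model obeys a central limit theorem for all $d=o(n)$.
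\end{abstract}

\section{Introduction}\label{intro}

Forest inventories and other survey programs estimate proportions, such as the share of a county that is forested, from a sample of plots and from auxiliary layers known for the whole landscape. The number of layers need not be small relative to the number of plots. For example, \citet{whi26} use fifteen auxiliary variables in counties with 30 and 212 plots. It is therefore useful to know how many variables an estimator can carry before its confidence intervals fail.

For a binary attribute, \citet{leh98} replaced the linear working model of the generalized regression estimator (GREG) with a logistic one (LGREG). Building on the linear lasso estimator of \citet{mcc17}, \citet{whi26} added a lasso or ridge penalty (PLGREG). For a fixed number $d$ of auxiliary variables and a penalty parameter $\lambda=o(\sqrt N)$, they showed that the PLGREG is asymptotically normal and equivalent to the difference estimator. Their Remark 1 suggests that these properties persist whenever $d$ grows more slowly than the population size $N$.

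Growing $d$ has mostly been studied for linear working models, in surveys by \citet{ta20} and in experiments by \citet{wag16} and \citet{lei21}. The obstacle identified by \citet{lei21} is a first order bias that couples leverages with residuals. For generalized linear models with fixed $d$, \citet{zha25} bounded the first order bias by a multiple of $d/n$ times the size of the misspecification, so that it vanishes under a correct model. When $d$ is proportional to $n$, the logistic fit is known to be distorted even under a correct model \citep{sur19,sal19,ste26}. \citet{bai21} expanded the resulting calibration error for small $d/n$, and \citet{yad22} and \citet{ale26} examined the consequences for treatment effect estimators. Limits taken at a fixed ratio $d/n$ do not resolve errors of size $n^{-1/2}$, however. To our knowledge, the point at which the LGREG breaks down under a correct model has not been determined.

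In this paper, we determine it for the type of population simulated by \citet{whi26}, which has normal auxiliary variables and a correct logistic model, under simple random sampling and with nonrandom penalties. In this setting the suggested extension to all $d=o(N)$ is true exactly when the model proportion is one half. Otherwise the limit is $n^{3/4}$, although the coefficient estimates and the variance estimator remain consistent beyond it. A lasso penalty with $\lambda=o(\sqrt N)$ can lower the limit to $n^{2/3}$ when the coefficients are dense. Because the model is correct, neither failure can be repaired by a better specification.

Section~\ref{sec:ests} defines the estimators and the populations. Section~\ref{sec:results} states the bias expansions and the resulting limits on $d$, and Section~\ref{sec:app} applies them to the simulation models of \citet{whi26}. Appendix~\ref{appA} derives an expansion for a general convex penalty, from which the main results are proved in Appendix~\ref{appB}.

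\section{Estimators and populations}\label{sec:ests}

\subsection{Penalized logistic generalized regression estimator}

Let $U=\{1,\dots,N\}$, let $y_i\in\{0,1\}$, and let $\x_i=(1,x_{1i},\dots,x_{di})^T$ be known for all $i\in U$. The target is $P_y=N^{-1}\sum_{i\in U}y_i$. A simple random sample $s$ of size $n$ is drawn without replacement. Write $f=n/N$, $\kappa=d/n$, $\phi(t)=\log(1+e^t)$ and $\mu=\phi'$. For $\lambda\ge0$ and $\gamma=1$ (lasso) or $\gamma=2$ (ridge), let
\begin{equation}\label{coef}
\bh=\underset{\bb}{\arg\min}\Big[\frac Nn\sum_{i\in s}\{\phi(\x_i^T\bb)-y_i\x_i^T\bb\}+\lambda\sum_{j=1}^d|\beta_j|^\gamma\Big],
\end{equation}
and let $\bb_N$ be the unpenalized fit to the whole population. With
\[
\widehat P(\bb)=\frac1n\sum_{i\in s}\{y_i-\mu(\x_i^T\bb)\}+\frac1N\sum_{i\in U}\mu(\x_i^T\bb),
\]
the PLGREG is $\Ph=\widehat P(\bh)$ and the difference estimator is $\Pd=\widehat P(\bb_N)$. The LGREG is the case $\lambda=0$. Under the conditions below, both minimizers exist with probability tending to one. For this design, the standard variance estimator $\widehat V$ is $(1-f)/n$ times the sample variance of the residuals $y_i-\mu(\x_i^T\bh)$. Confidence intervals are based on
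\[
Z_N=\widehat V^{-1/2}(\Ph-P_y).
\]

\subsection{Normal logistic populations}

We assume the following as $N\to\infty$.
\begin{enumerate}
\item[(C1)] The sample is drawn independently of the population values, $f\to\pi\in(0,1)$, and $\lambda=\lambda_N$ is nonrandom.
\item[(C2)] $d\to\infty$ and $\kappa\to0$.
\item[(C3)] The pairs $(\x_i,y_i)$ are independent and identically distributed. The auxiliary variables are $\mathcal N(\bm0,\bm\Sigma)$, where the eigenvalues of $\bm\Sigma$ are bounded away from zero, and $P(y_i=1\mid\x_i)=\mu(\x_i^T\bs)$. The mean $\alpha$ and standard deviation $\theta\ge0$ of $\x_i^T\bs$ do not depend on $N$.
\end{enumerate}
We write $\|\bs\|_1=\sum_{j=1}^d|\beta_j^*|$, omitting the intercept. Let $G$ be standard normal and put $T=\alpha+\theta G$, $w=\mu'(T)$, $w'=\mu''(T)$ and $a=E(w)$. Let $v$ be the variance of $G$ under the law with density $w/a$ relative to that of $G$. The bias involves the constants
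\begin{equation}\label{constants}
B=\frac1{2av}\,\frac{\partial}{\partial\alpha}\frac{E(w^2)}{E(w)},\qquad B_1=\frac{E(ww')}{2a^2}.
\end{equation}
By Lemma~\ref{lem:sign}, $B$, $B_1$ and $\frac12-E(y_i)$ all have the sign of $-\alpha$. When $\theta=0$, all three are equal.

\section{Asymptotic properties with many auxiliary variables}\label{sec:results}

This section gives the leading terms of $\Ph-\Pd$ and the limits on $d$ that follow. We begin with two remarks on the framework.

\medskip\noindent\textit{Remark 1.} The symbols $o_p$ and $O_p$ refer to the joint distribution of population and sample. The symbol $\overset D\to$ refers to the design: the conditional distribution given the population converges weakly, in probability. Each failure below is therefore also a design-based failure along some nonrandom sequence of populations.

\medskip\noindent\textit{Remark 2.} The rates $\lambda=o(\sqrt N)$ and $f\to\pi\in(0,1)$ are assumptions (A1) and (A2) of \citet{whi26}. Given the latter, (C2) says that $d$ diverges more slowly than $N$.

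\begin{theorem}\label{thm:main}
Assume (C1)--(C3), with $\lambda=o(\sqrt N)$ if $\gamma=1$ and $\lambda=o(\sqrt{Nd})$ if $\gamma=2$. Let $M=\gamma\lambda N^{-1}\sum_{j=1}^d|\beta_j^*|^\gamma$. Then
\begin{equation}\label{main}
\Ph-\Pd=(1-f)B\,\kappa(\kappa-2M)+o_p(\kappa^2+\kappa M+n^{-1/2}).
\end{equation}
Both $n\widehat V$ and $n$ times the design variance of $\Pd$ converge in probability to $(1-\pi)a$. If $\alpha=0$, then $\Ph-\Pd=o_p(n^{-1/2})$ and $Z_N\overset D\to\mathcal N(0,1)$.
\end{theorem}

The term in $\kappa^2$ is due to overfitting alone and points toward one half. The term in $\kappa M$ is an interaction of overfitting with shrinkage and points away from one half. Comparing each with $n^{-1/2}$ gives the limits on $d$.

\begin{corollary}\label{cor:limits}
Assume (C1)--(C3) and $\alpha\ne0$.
\begin{enumerate}
\item[(i)] Let $\lambda=o(\sqrt N)$, and let either $\gamma=2$ or $\|\bs\|_1=O(n/d)$. Then $Z_N\overset D\to\mathcal N(0,1)$ if and only if $d=o(n^{3/4})$. If $d/n^{3/4}\to c_0<\infty$, then
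\[
Z_N\overset D\to\mathcal N\big(c_0^2B\sqrt{(1-\pi)/a},\,1\big).
\]
If $d/n^{3/4}\to\infty$, the design coverage of the normal-based interval of any fixed level tends to zero in probability.
\item[(ii)] Let $\gamma=1$. Then $Z_N\overset D\to\mathcal N(0,1)$ for every sequence $\lambda=o(\sqrt N)$ if and only if $d=o(n^{3/4})$ and $\|\bs\|_1=O(n/d)$. For dense coefficients, $\|\bs\|_1\asymp\sqrt d$, this condition is $d=O(n^{2/3})$.
\end{enumerate}
\end{corollary}

One might hope to avoid the limit with a lasso penalty of exact order $\sqrt N$, which shrinks the irrelevant coefficients appreciably. For sparse models with independent auxiliary variables, this changes only the constant, except at one penalty level. Define $A_0(t)=P(|G|>t)$, $A_2(t)=E\{(|G|-t)_+^2\}$ and
\[
K(t)=A_0(t)\{(B+B_1)A_2(t)-B_1A_0(t)\}.
\]

\begin{theorem}\label{thm:lasso}
Assume (C1)--(C3) with $\bm\Sigma=\bm I$, and suppose $\bs$ has $o(d)$ nonzero entries. Let $\gamma=1$ and $f\lambda/\sqrt{na}\to t\in[0,\infty)$. Then
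\[
\Ph-\Pd=(1-f)\{K(t)\kappa^2-2BA_0(t)\kappa M\}+o_p(\kappa^2+\kappa M+n^{-1/2}).
\]
If $\alpha\ne0$, then $K$ has exactly one zero $t_0\in[0,\infty)$. If also $t\ne t_0$ and $\|\bs\|_1=O(1)$, then $Z_N\overset D\to\mathcal N(0,1)$ if and only if $d=o(n^{3/4})$.
\end{theorem}

The last result shows that these limits come from the estimator and not from the populations. Its proof uses the independence of a normal sample mean from the centered data, as in \citet{wag16}.

\begin{theorem}\label{thm:greg}
Under (C1)--(C3), the linear least squares GREG on all $d$ variables, centered at $P_y$ and standardized by its own standard variance estimator, converges in design distribution to $\mathcal N(0,1)$. Its error is $O_p(n^{-1/2})$.
\end{theorem}

Thus, in the setting of Corollary~\ref{cor:limits}(i) with $n^{3/4}\ll d\ll n$, the correct logistic working model gives an error of larger order than the incorrect linear one.

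\section{Application to the simulation models}\label{sec:app}

The simulations of \citet{whi26} use $\Sigma_{jk}=0.2^{|j-k|}$, whose eigenvalues lie in $[2/3,3/2]$, and a proportion near $0.36$. Their strength trials have two nonzero slopes and their ``no model'' trial has none. If irrelevant variables are added to these models, Corollary~\ref{cor:limits}(i) applies to both penalties.

In the ``no model'' trial, $B=0.14$ and $a=0.2304$, so the leading shift in $Z_N$ is about $0.29\sqrt{1-f}\,d^2/n^{3/2}$. At their values $n=200$ and $d=20$ this is about $0.04$, in line with the small biases they report. The shift is larger for rare attributes: at a proportion of $0.05$, the factor $0.29$ becomes $2.06$. These figures are evaluations of the leading term and not simulation results.

Their ``no sparsity'' trial sets the slopes to $2$ and $0.5$. If this pattern is rescaled to hold $\theta$ fixed, then $\|\bs\|_1\asymp\sqrt d$. Take $d=\lfloor n^{0.7}\rfloor$. The LGREG intervals then have nominal asymptotic coverage. With the lasso and $\lambda=N^{0.48}$, which satisfies their assumption (A1), we have $\sqrt n\,\kappa M\asymp n^{0.03}$ and the coverage tends to zero.

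\section{Conclusion}

We found how far the central limit theorem for the PLGREG extends in normal logistic populations under simple random sampling. Away from a proportion of one half, and for penalties of order $o(\sqrt N)$, the limit on the number of variables is $n^{3/4}$ for ridge penalties and fixed sparse models, and it can fall to $n^{2/3}$ for the lasso. The variance estimator is consistent throughout, so the failure is one of centering, and no other consistent variance estimator can correct it. We have not treated penalties chosen by cross-validation, lasso penalties of larger order than $\sqrt N$, or the next term at the special penalty levels where the leading terms cancel.

\begin{thebibliography}{99}\small
\bibitem[Alene et al.(2026)]{ale26} Alene, M., Van Lancker, K. and Vansteelandt, S. (2026). On the use of G-computation in small randomized controlled trials with many covariates. arXiv:2609.37630.
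\bibitem[Bai et al.(2021)]{bai21} Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Don't just blame over-parametrization for over-confidence: theoretical analysis of calibration in binary classification. \emph{International Conference on Machine Learning}.
\bibitem[Bellec(2022)]{bel22} Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.
\bibitem[Bellec(2025)]{bel25} Bellec, P. C. (2025). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. arXiv preprint.
\bibitem[Bellec and Kuchibhotla(2019)]{bel19} Bellec, P. C. and Kuchibhotla, A. K. (2019). First order expansion of convex regularized estimators. arXiv:1910.05480.
\bibitem[Bellec and Zhang(2021)]{bel21} Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics} 49, 1864--1903.
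\bibitem[Bousquet and Elisseeff(2002)]{bou02} Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research} 2, 499--526.
\bibitem[El Karoui et al.(2013)]{elk13} El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{PNAS} 110, 14557--14562.
\bibitem[H\'ajek(1960)]{haj60} H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences} 5, 361--374.
\bibitem[Lehtonen and Veijanen(1998)]{leh98} Lehtonen, R. and Veijanen, A. (1998). Logistic generalized regression estimators. \emph{Survey Methodology} 24, 51--55.
\bibitem[Lei and Ding(2021)]{lei21} Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.
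\bibitem[McConville et al.(2017)]{mcc17} McConville, K. S., Breidt, F. J., Lee, T. C. M. and Moisen, G. G. (2017). Model-assisted survey regression estimation with the lasso. \emph{Journal of Survey Statistics and Methodology} 5, 131--158.
\bibitem[Salehi et al.(2019)]{sal19} Salehi, F., Abbasi, E. and Hassibi, B. (2019). The impact of regularization on high-dimensional logistic regression. arXiv:1906.03761.
\bibitem[Sterzinger(2026)]{ste26} Sterzinger, P. (2026). Proportional-limit asymptotics for Diaconis-Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831.
\bibitem[Sur and Cand\`es(2019)]{sur19} Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{PNAS} 116, 14516--14525.
\bibitem[Ta et al.(2020)]{ta20} Ta, T., Shao, J., Li, Q. and Wang, L. (2020). Generalized regression estimators with high-dimensional covariates. \emph{Statistica Sinica} 30, 1135--1154.
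\bibitem[Vershynin(2012)]{ver12} Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, 210--268. Cambridge University Press.
\bibitem[Wager et al.(2016)]{wag16} Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{PNAS} 113, 12673--12678.
\bibitem[White et al.(2026)]{whi26} White, G. W., McConville, K. S. and Schumacher, C. S. (2026). A penalized logistic generalized regression estimator. arXiv:2608.28852.
\bibitem[Yadlowsky(2022)]{yad22} Yadlowsky, S. (2022). Explaining practical differences between treatment effect estimators with high dimensional asymptotics. arXiv:2203.12538.
\bibitem[Zhang et al.(2025)]{zha25} Zhang, X., Liu, L. and Chu, H. (2025). Bias reduction in g-computation for covariate adjustment in randomized clinical trials. arXiv:2509.07369.
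\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Appendix: an expansion for a general convex penalty}\label{appA}

Assume (C1)--(C3) and take $N$ large. The positive constants $c$ and $C$ do not depend on $N$ and may change from line to line. By exchangeability we may take $s=\{1,\dots,n\}$, and we write $\av{h_i}=n^{-1}\sum_{i\le n}h_i$. After an invertible linear change of the auxiliary variables,
\[
\x_i=(1,g_i,\z_i^T)^T,\qquad (g_i,\z_i^T)^T\sim\mathcal N(\bm0,\bm I_d),\qquad \bs=(\alpha,\theta,\bm0^T)^T.
\]
Then $\z_i$ is independent of $(g_i,y_i)$. Let $\bm\Pi$ be the coordinate projection with $\bm\Pi\x_i=\z_i$, and let $\bm X$ and $\bm Z$ have rows $\x_i^T$ and $\z_i^T$, $i\le n$. Unmarked norms are Euclidean or operator norms. Put
\[
T_i=\x_i^T\bs,\qquad \varepsilon_i=y_i-\mu(T_i),\qquad \Sc=\sum_{i\le n}\varepsilon_i\x_i,\qquad \mathcal I=E\{\mu'(T_i)\x_i\x_i^T\}.
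\]
The matrix $\mathcal I$ is block diagonal, with a fixed positive definite $2\times2$ block and the block $a\bm I_{d-1}$.

Multiplied by $f$, the criterion in (\ref{coef}) has the form
\[
L(\bb)=\sum_{i\le n}\{\phi(\x_i^T\bb)-y_i\x_i^T\bb\}+J(\bb).
\]
Let $\Omega$ be the closed unit ball centered at $\bs$. In this appendix, $J$ is any finite, nonrandom, convex function that does not depend on the intercept and whose subgradients on $\Omega$ have norm at most $\ell=O(\sqrt{nd})$. We can take $\ell=C\lambda\sqrt d$ for the lasso and $\ell=C\lambda$ for the ridge penalty.

Let $\bh$ now denote the minimizer of $L$ over $\Omega$. Define $\bh_{-i}$ and $\bh_{-ij}$ in the same way, with the indicated units omitted. These minimizers are almost surely unique, by strict convexity. Finally, set
\[
\De=\bh-\bs,\quad r_i=y_i-\mu(\x_i^T\bh),\quad q_i=\x_i^T\bh_{-i},\quad \bm\xi=\sum_{i\le n}r_i\x_i,\quad \nu=\frac{(d+\sqrt n)^{1/2}}n.
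\]
Since $\nu=o(n^{-1/2})$, errors of order $\nu$ will be negligible.

We use one inequality repeatedly. Suppose $F$ is $m$-strongly convex on $\Omega$ with minimizer $\bm b$, $F_1$ is differentiable, and $\bm b'$ minimizes $F+F_1$ on $\Omega$. Then
\begin{equation}\label{perturb}
m\|\bm b-\bm b'\|\le\|\nabla F_1(\bm b')\|.
\end{equation}
Indeed, $\bm b'$ also minimizes $F(\bb)+\nabla F_1(\bm b')^T\bb$, and adding the quadratic growth inequalities at the two minimizers gives (\ref{perturb}).

The first lemma collects stability bounds and a first order expansion of the kind studied by \citet{bel19}.

\begin{lemma}\label{lem:basic}
There is an event $\mathcal E$, given by an open set of matrices $\bm X$, with $P(\mathcal E^c)\le Ce^{-c\sqrt n}$ and the following properties.
\begin{enumerate}
\item[(a)] On $\mathcal E$, $\|\bm X\|<2\sqrt n$, $\max_i\|\x_i\|<2n\nu$, and $L$, with up to two units omitted, is $cn$-strongly convex on $\Omega$.
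\item[(b)] On $\mathcal E$, $\|\bh-\bh_{-i}\|+\|\bh_{-j}-\bh_{-ij}\|\le C\|\x_i\|/n\le C\nu$.
\item[(c)] $E\|\De\|^4+E\|\bh_{-i}-\bs\|^4\le C\kappa^2$. With probability tending to one, $\bh$ is the unconstrained minimizer, $\bm\xi\in\partial J(\bh)$ and $\av{r_i}=0$.
\item[(d)] $n\mathcal I\De+\bm\xi=\Sc+\bm\rho$, where $\|\bm\rho\|=O_p(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m$ independent copies $\bm v_i$ of a vector in $\mathbb R^{d+1}$ with bounded sub-Gaussian norm,
\begin{equation}\label{ver}
\Big\|m^{-1}\sum_i\bm v_i\bm v_i^T-E(\bm v_1\bm v_1^T)\Big\|\le\max(\epsilon,\epsilon^2),\qquad \epsilon=(C\sqrt{d+1}+t)/\sqrt m,
\end{equation}
with probability at least $1-2e^{-ct^2}$ \citep[Theorem 5.39 and Remark 5.40]{ver12}. Let $\mathcal E$ be the event that the two norm bounds in (a) hold and that $\sum_{i\in I}\x_i\x_i^T\succ(n/4)\bm I$ for every set $I$ of $m=n-\lfloor\epsilon_0n\rfloor$ sampled units. Apply (\ref{ver}) with $t=\sqrt m/4$ and take a union bound over $I$. For a small enough constant $\epsilon_0>0$, the last condition fails with probability at most $Ce^{-cn}$. The two norm bounds follow from (\ref{ver}) and from $P(\chi^2_d>2d+3\sqrt n)\le e^{-\sqrt n}$.

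On $\mathcal E$, every $\bb\in\Omega$ has $\|\bm X\bb\|^2\le Cn$. Hence, for a large constant $C'$, at most $\lfloor\epsilon_0n\rfloor-2$ units have $|\x_i^T\bb|>C'$. Even after two further units are omitted, the others contribute at least $\mu'(C')(n/4)\bm I$ to the Hessian. This proves (a). Part (b) is (\ref{perturb}) with $F_1$ the loss of unit $i$.

The function $L$ has a subgradient at $\bs$ of norm at most $\|\Sc\|+\ell$, so $\|\De\|\le C(\|\Sc\|+\ell)/n$ on $\mathcal E$. Also $E\|\Sc\|^4\le C(nd)^2$, and $\|\De\|\le1$ always. The same argument applies to $\bh_{-i}$, which gives the moment bounds. Thus $\bh$ is interior to $\Omega$ with probability tending to one, and the rest of (c) is the first order condition.

By Taylor's theorem,
\[
\|\bm\rho\|\le\Big\|\sum_i\mu'(T_i)\x_i\x_i^T-n\mathcal I\Big\|\,\|\De\|+\|\bm X\|\Big\{\sum_i(\x_i^T\De)^4\Big\}^{1/2}.
\]
The first term is $O_p(\sqrt{nd}\sqrt\kappa)=O_p(d)$ by (\ref{ver}). On $\mathcal E$, we have $|\x_i^T\De|\le|\x_i^T(\bh_{-i}-\bs)|+C\|\x_i\|^2/n$. Since $\x_i$ is independent of $\bh_{-i}$, this gives $E\{1_{\mathcal E}(\x_i^T\De)^4\}\le C\kappa^2$. The second term is therefore $O_p(n\kappa)=O_p(d)$.
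\end{proof}

It follows that $\av{(r_i-\varepsilon_i)^2}\le\|\bm X\De\|^2/n=O_p(\kappa)$. Since $E(\varepsilon_i^2)=a$,
\begin{equation}\label{resid}
\av{r_i^2}=a+o_p(1),\qquad\av{\varepsilon_ir_i}=a+o_p(1).
\end{equation}

The next lemma is a stability argument of a standard type; compare \citet{bou02}.

\begin{lemma}\label{lem:loo}
Let $\psi_i(\bb)=\psi(\x_i,y_i,\bb)$ have mean $\bar\psi(\bb)$, and suppose $E\{\psi_i(\bb)-\psi_i(\bb')\}^2\le C\|\bb-\bb'\|^2$ on $\Omega$. Then
\[
E\big[\av{\psi_i(\bh_{-i})-\psi_i(\bs)}-\bar\psi(\bh)+\bar\psi(\bs)\big]^2\le C\nu^2.
\]
\end{lemma}

\begin{proof}
Let $W_i(\bb)=\psi_i(\bb)-\psi_i(\bs)-\bar\psi(\bb)+\bar\psi(\bs)$. Then $E\{W_i(\bh_{-i})^2\}\le C\kappa$. For $i\ne j$,
\[
E\{W_i(\bh_{-i})W_j(\bh_{-j})\}=E\big[\{W_i(\bh_{-i})-W_i(\bh_{-ij})\}\{W_j(\bh_{-j})-W_j(\bh_{-ij})\}\big],
\]
because each of the three added products vanishes on integrating over unit $i$ or unit $j$. By the Cauchy--Schwarz inequality, the right side is at most $CE\|\bh_{-i}-\bh_{-ij}\|^2\le C\nu^2$. Hence $E\{\av{W_i(\bh_{-i})}^2\}\le C\kappa/n+C\nu^2\le C\nu^2$. Finally, $\bar\psi$ is Lipschitz, so $E\{\bar\psi(\bh_{-i})-\bar\psi(\bh)\}^2\le C\nu^2$.
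\end{proof}

We next relate each fitted value to its leave-one-out version. For $d$ proportional to $n$, relations of this form appear in \citet{elk13}, \citet{sur19} and \citet{bel25}, and the construction of $\bm\Gamma$ below follows \citet{bel22}. Here we need an error that is $o(n^{-1/2})$, including for nonsmooth penalties.

\begin{lemma}\label{lem:stein}
There is a random variable $\tau$ with $|\tau|\le C\kappa$ such that
\begin{equation}\label{prox}
\x_i^T\bh=q_i+\tau r_i+\zeta_i\quad(i\le n),\qquad\av{\zeta_i^2}=O_p(\nu^2).
\end{equation}
Moreover,
\begin{equation}\label{tau}
a\tau=\Sc^T\De/n+o_p(\kappa+n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Condition on all $(g_i,y_i)$ and regard $\bh$ as a function of $\bm Z$. Let $\Psi(\bm Z,\bb)=\sum_i\x_i\{y_i-\mu(\x_i^T\bb)\}$. If $\mathcal E$ holds at both $\bm Z$ and $\bm Z'$, then (\ref{perturb}) gives
\begin{equation}\label{lip}
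cn\|\bh(\bm Z')-\bh(\bm Z)\|\le\|\Psi(\bm Z',\bh(\bm Z))-\Psi(\bm Z,\bh(\bm Z))\|.
\end{equation}
So $\bh$ is locally Lipschitz, and hence differentiable almost everywhere, on this open set. At a point of differentiability, let $\mathsf D$ be its derivative and let $\mathsf F$ be the partial derivative of $\Psi$ in $\bm Z$. By (\ref{lip}), $cn\|\mathsf D\bm h\|\le\|\mathsf F\bm h\|$ for every direction $\bm h$. Let $\bm\Gamma=\mathsf D\mathsf F^+$, where $\mathsf F^+$ is the pseudoinverse. Then $\mathsf D=\bm\Gamma\mathsf F$ and $\|\bm\Gamma\|\le C/n$. Set $\tau=\mathrm{tr}(\bm\Pi\bm\Gamma\bm\Pi^T)$ at such points and $\tau=0$ elsewhere.

Now condition also on all rows of $\bm Z$ except the $i$th. Let $O$ be the open set of values of $\z_i$ for which $\mathcal E$ holds, and put $\bm F(\z_i)=\bm\Pi(\bh-\bh_{-i})$ on $O$. Since $\bh_{-i}$ does not depend on $\z_i$, the Jacobian is almost surely
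\[
\nabla\bm F=r_i\bm\Pi\bm\Gamma\bm\Pi^T-\mu'(\x_i^T\bh)\,\bm\Pi\bm\Gamma\x_i(\bm\Pi\bh)^T .
\]
Because $\|\bm\Pi\bh\|\le1$, we have on $O$, with $\|\cdot\|_F$ the Frobenius norm,
\[
\|\bm F\|+\|\nabla\bm F\|_F+|\mathrm{div}\,\bm F-\tau r_i|\le C\nu.
\]
By (\ref{lip}), $\bm F$ is Lipschitz on all of $O$ with constant $C\nu\le1$. Kirszbraun's theorem, followed by projection onto a ball, extends it to a 1-Lipschitz map on $\mathbb R^{d-1}$ of norm at most $C\nu$. The extension has $\|\nabla\bm F\|_F^2\le d$ almost everywhere.

For a Lipschitz map of a standard normal vector, the second order Stein identity \citep{bel21} states that
\[
E(\z_i^T\bm F-\mathrm{div}\,\bm F)^2=E\|\bm F\|^2+E\,\mathrm{tr}\{(\nabla\bm F)^2\}.
\]
The right side is at most $C\nu^2+dP(\z_i\notin O)$. Removing the conditioning gives $E\{1_{\mathcal E}(\z_i^T\bm F-\tau r_i)^2\}\le C\nu^2$. On $\mathcal E$, the first two coordinates contribute at most $C(1+|g_i|)\nu$ to $\x_i^T(\bh-\bh_{-i})$. Hence $E(1_{\mathcal E}\zeta_i^2)\le C\nu^2$, which proves (\ref{prox}).

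Subtract $T_i$ from (\ref{prox}), multiply by $\varepsilon_i$ and average, to get
\[
\Sc^T\De/n=\av{\varepsilon_i(q_i-T_i)}+\tau\av{\varepsilon_ir_i}+O_p(\nu).
\]
The first term on the right is $O_p(\nu)$, by Lemma~\ref{lem:loo} with $\psi_i(\bb)=\varepsilon_i\x_i^T\bb$ and $\bar\psi=0$. Now (\ref{resid}) gives (\ref{tau}).
\end{proof}

Let $\bm u=(u_0,u_1)^T$ hold the first two coordinates of $\De$, and put $\sigma=\|\bm\Pi\De\|$ and $\Lambda=\av{g_ir_i}$. For a new unit, the true and fitted linear predictors are distributed as
\[
T=\alpha+\theta G,\qquad Q=T+\delta+\sigma G',\qquad\text{where }\delta=u_0+u_1G
\]
and $G,G'$ are independent standard normal variables. Expectations involving $Q$ or $\delta$ are over $(G,G')$, with the sample held fixed. For $k(g)=1$ and $k(g)=g$, define
\[
D_k=E[k(G)\{\mu(Q)-\mu(T)\}],\qquad H_k=E[k(G)\mu'(Q)\{\mu(Q)-\mu(T)\}].
\]

\begin{theorem}\label{thm:general}
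If $\Lambda=o_p(\sqrt\kappa)$, then
\begin{equation}\label{general}
D_1-\av{\varepsilon_i}=a\tau\{(B+B_1)a\sigma^2-B_1a\tau-2B\theta\Lambda\}+o_p(\kappa^2+n^{-1/2}).
\end{equation}
If $\alpha=0$, then $D_1-\av{\varepsilon_i}=o_p(n^{-1/2})$, with no condition on $\Lambda$.
\end{theorem}

\begin{proof}
\textit{Step 1: the score equations.} Let $e_i=y_i-\mu(q_i)$. By (\ref{prox}), $r_i=y_i-\mu(q_i+\tau r_i+\zeta_i)$. Expand $\mu$ about $q_i$ and substitute the result into itself. Since $|r_i|\le1$ and $\mu$ has bounded derivatives,
\[
r_i=e_i-\tau\mu'(q_i)e_i+\tau^2\{\mu'(q_i)^2e_i-\tfrac12\mu''(q_i)e_i^2\}+O(\kappa^3+|\zeta_i|).
\]
Multiply by $k(g_i)$ and average. The coefficient of each power of $\tau$ is $k(g_i)$ times a bounded function of $(y_i,q_i)$ that is Lipschitz in $q_i$, so Lemma~\ref{lem:loo} applies. The three averages are
\begin{align*}
\av{k(g_i)e_i}&=\av{k(g_i)\varepsilon_i}-D_k+O_p(\nu),\\
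\av{k(g_i)\mu'(q_i)e_i}&=-H_k+O_p(n^{-1/2}),\\
\av{k(g_i)\{\mu'(q_i)^2e_i-\tfrac12\mu''(q_i)e_i^2\}}&=-\tfrac12E\{k(G)ww'\}+o_p(1).
\end{align*}
Here we used $E(\varepsilon_i\mid\x_i)=0$, $E(\varepsilon_i^2\mid\x_i)=\mu'(T_i)$ and $\|\De\|=o_p(1)$. Therefore
\begin{equation}\label{score}
\av{k(g_i)r_i}=\av{k(g_i)\varepsilon_i}-D_k+\tau H_k-\tfrac12\tau^2E\{k(G)ww'\}+o_p(\kappa^2+n^{-1/2}).
\end{equation}
With probability tending to one, the left side is $0$ for $k=1$ and $\Lambda$ for $k(g)=g$.

To evaluate $D_k$ and $H_k$, expand first in $\sigma G'$, whose odd moments vanish, and then in $\delta$. This gives
\begin{equation}\label{DH}
\begin{split}
D_k&=E\{k(G)(w\delta+\tfrac12\sigma^2w')\}+O(\|\bm u\|^2+\sigma^4),\\
H_k&=E\{k(G)(w^2\delta+\tfrac32\sigma^2ww')\}+O(\|\bm u\|^2+\sigma^4).
\end{split}
\end{equation}
Since $\|\bm u\|^2+\sigma^2=O_p(\kappa)$, (\ref{score}) and (\ref{DH}) imply
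\begin{equation}\label{linear}
E\Big\{\binom1G(w\delta+\tfrac12\sigma^2w')\Big\}=-\binom0\Lambda+O_p(n^{-1/2}+\|\bm u\|^2+\kappa^2).
\end{equation}
The coefficient matrix of $\bm u$ on the left is the $2\times2$ block of $\mathcal I$. Thus $\|\bm u\|=O_p(|\Lambda|+\kappa+n^{-1/2})$, which is $o_p(\sqrt\kappa)$ because $d\to\infty$. The errors in (\ref{DH}) and (\ref{linear}) are therefore $o_p(\kappa)+O_p(n^{-1/2})$.

\textit{Step 2: eliminating $\delta$.} Put $b=E(w^2)$ and $R=b/a$, and let primes on $a$, $b$ and $R$ denote derivatives in $\alpha$. Then $R'=2avB$ and $b'=4a^2B_1$. Gaussian integration by parts gives
\[
E(Gw)=\theta a',\quad E(Gw')=\theta a'',\quad E(G^2w)=a+\theta^2a'',\quad E(Gw^2)=\theta b',
\]
and so $a(v-1)=\theta^2(a''-a'^2/a)$. Choose $p_0,p_1$ so that $E\{k(G)w(w-p_0-p_1G)\}=0$ for both functions $k$. The solution is
\[
p_1=\theta R'/v=2aB\theta,\qquad p_0=R-p_1\theta a'/a.
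\]
It follows that
\[
E\{(p_0+p_1G)w'\}=Ra'+p_1\theta(a''-a'^2/a)=Ra'+aR'(1-1/v)=b'-2a^2B.
\]
Since $\delta$ is linear in $G$, we have $E(w^2\delta)=E\{(p_0+p_1G)w\delta\}$. Multiplying (\ref{linear}) by $(p_0,p_1)$ now gives
\[
E(w^2\delta)=-2aB\theta\Lambda+a^2\sigma^2(B-2B_1)+o_p(\kappa)+O_p(n^{-1/2}).
\]
By (\ref{DH}) and $E(ww')=2a^2B_1$, we obtain $H_1=-2aB\theta\Lambda+a^2\sigma^2(B+B_1)$, with an error of the same order. Substituting this in (\ref{score}) with $k=1$ proves (\ref{general}).

\textit{Step 3: the case $\alpha=0$.} For $|t|\le1$, let $r(y,q,t)$ be the solution of $r=y-\mu(q+tr)$, which is unique because $0<\mu'\le1/4$. Its derivative in $t$ is
\[
\dot r=-\frac{r\mu'(q+tr)}{1+t\mu'(q+tr)}.
\]
Both $r$ and $\dot r$ are bounded and Lipschitz in $q$, uniformly in $t$. By (\ref{prox}), $r_i=r(y_i,q_i+\zeta_i,\tau)$. Using $\av{r_i}=0$ and the first average in Step 1,
\[
D_1-\av{\varepsilon_i}=\int_0^\tau\av{\dot r(y_i,q_i,t)}\,dt+O_p(\nu).
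\]
When $\alpha=0$, the map $(g,\z,y)\mapsto(-g,-\z,1-y)$ preserves the model, and $r(1-y,-q,t)=-r(y,q,t)$. So $\bar\psi_t(\bb)=E\,\dot r(y_1,\x_1^T\bb,t)$ vanishes whenever the intercept of $\bb$ is zero. Hence $|\bar\psi_t(\bh)|\le C|u_0|$.

Lemma~\ref{lem:loo} gives $E|\av{\dot r(y_i,q_i,t)}-\bar\psi_t(\bh)|\le Cn^{-1/2}$, uniformly in $t$. Integrating over $|t|\le C\kappa$ yields
\[
|D_1-\av{\varepsilon_i}|\le C\kappa|u_0|+o_p(n^{-1/2}).
\]
On the other hand, $Q$ is normal with mean $u_0\in[-1,1]$ and bounded variance, so $|D_1|=|E\mu(Q)-\frac12|\ge c|u_0|$. The two inequalities force $u_0=O_p(n^{-1/2})$, and the claim follows.
\end{proof}

\section{Appendix: proofs of the main results}\label{appB}

We keep the notation of Appendix~\ref{appA}. We use the central limit theorem of \citet{haj60} in the following form. Under (C1), the standardized sample mean of population values $h_i$ is asymptotically normal if their population variance is bounded away from zero and $\max_{i\in U}h_i^2=o(N)$.

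\begin{lemma}\label{lem:sign}
The quantities $B$, $B_1$ and $\frac12-E(y_i)$ have the sign of $-\alpha$, and vanish only when $\alpha=0$.
\end{lemma}

\begin{proof}
For $\theta=0$, all three equal $\frac12-\mu(\alpha)$. Let $\theta>0$. The functions $\mu'\mu''$ and $\frac12-\mu$ are odd and are negative on $(0,\infty)$. For $t>0$, the density of $T$ at $t$ minus its density at $-t$ has the sign of $\alpha$. This settles $B_1$ and $\frac12-E(y_i)$.

Under the law weighted by $w/a$, the density of $T$ is proportional to $\mu'(t)\exp\{(2\alpha t-t^2)/(2\theta^2)\}$, and $R$ is the mean of the even function $\mu'(T)$. With covariances taken under this law,
\[
\theta^2R'=\Cov\{\mu'(T),T\}=\Cov\{\mu'(|T|),\,|T|\tanh(\alpha|T|/\theta^2)\}.
\]
The first argument is strictly decreasing in $|T|$. The second is strictly increasing, zero or strictly decreasing according as $\alpha$ is positive, zero or negative.
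\end{proof}

\begin{lemma}\label{lem:reduce}
In the setting of Appendix~\ref{appA},
\begin{equation}\label{reduce}
\Ph-\Pd=(1-f)(D_1-\av{\varepsilon_i})+o_p(n^{-1/2}).
\end{equation}
Also $\sqrt n(\Pd-P_y)\overset D\to\mathcal N(0,(1-\pi)a)$, and both $n\widehat V$ and $n$ times the design variance of $\Pd$ converge in probability to $(1-\pi)a$.
\end{lemma}

\begin{proof}
When $\av{r_i}=0$, we have $\av{\mu(\x_i^T\bh)-\mu(T_i)}=\av{\varepsilon_i}$, and so
\[
\Ph-\widehat P(\bs)=\frac1N\sum_{i>n}\{\mu(\x_i^T\bh)-\mu(T_i)\}-(1-f)\av{\varepsilon_i}.
\]
Given the sampled data, the summands are independent with mean $D_1$ and variance at most $\|\De\|^2$. The first term is therefore $(1-f)D_1+O_p(\sqrt{\kappa/n})$.

Lemma~\ref{lem:basic}, applied to all $N$ units with $J=0$, gives $N^{-1}\sum_{i\in U}\{\mu(\x_i^T\bb_N)-\mu(T_i)\}^2=O_p(\kappa)$. Thus $\Pd-\widehat P(\bs)$ has design mean zero and design variance $O_p(\kappa/n)$, which proves (\ref{reduce}). The same bound shows that the bounded residuals $y_i-\mu(\x_i^T\bb_N)$ have population variance $a+o_p(1)$. H\'ajek's theorem and (\ref{resid}) give the remaining claims.
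\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For both penalties, $\ell=o(\sqrt{nd})$. Hence $\|\bm\xi\|/n=o_p(\sqrt\kappa)$, and in particular $\Lambda=o_p(\sqrt\kappa)$. By Lemma~\ref{lem:basic}(d),
\[
\|\De-\mathcal I^{-1}\Sc/n\|=o_p(\sqrt\kappa).
\]
The first two coordinates of $\Sc$ are $O_p(\sqrt n)$. Given all $(g_i,y_i)$, the vector $\bm\Pi\Sc$ is $\mathcal N(\bm0,n\av{\varepsilon_i^2}\bm I_{d-1})$, so $\|\bm\Pi\Sc\|^2=nad\{1+o_p(1)\}$. Together with (\ref{tau}), this gives
\[
a\sigma^2=\kappa+o_p(\kappa),\qquad a\tau=\kappa+o_p(\kappa+n^{-1/2}).
\]
When $\bm\xi\in\partial J(\bh)$, its intercept coordinate is zero, so $n\theta\Lambda=\bm\xi^T\bs$. Since $J$ is homogeneous of degree $\gamma$, we also have $\bm\xi^T\bh=\gamma J(\bh)$. As $nM=\gamma J(\bs)$,
\[
|\theta\Lambda-M|\le(1+\gamma)\ell\|\De\|/n=o_p(\kappa).
\]
Note that $M\to0$. Substituting the three evaluations in (\ref{general}) and applying Lemma~\ref{lem:reduce} gives (\ref{main}) and the variance limits. The claims for $\alpha=0$ follow from Lemma~\ref{lem:reduce} and the second part of Theorem~\ref{thm:general}.
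\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
By Lemma~\ref{lem:sign}, $B\ne0$. In case (i), $\sqrt n\,\kappa M\to0$; for $\gamma=2$ this holds because (C3) bounds $\sum_j\beta_j^{*2}$. Hence
\[
\sqrt n(\Ph-\Pd)=\{(1-\pi)B+o_p(1)\}\,d^2/n^{3/2}+o_p(1).
\]
Lemma~\ref{lem:reduce} gives the stated limits, and the equivalence follows by passing to subsequences along which $d/n^{3/4}$ converges in $[0,\infty]$.

In case (ii), sufficiency follows from (i). The choice $\lambda=0$, for which $M=0$, shows in the same way that $d=o(n^{3/4})$ is necessary. Suppose then that $d=o(n^{3/4})$ but $m_N=\kappa\|\bs\|_1\to\infty$ along a subsequence. Take $\lambda=\sqrt{N/m_N}$ along it and $\lambda=0$ elsewhere. Then $\lambda=o(\sqrt N)$, while along the subsequence $\sqrt n\,\kappa M=\sqrt{fm_N}\to\infty$ and $\sqrt n\,\kappa^2\to0$. By (\ref{main}), $|Z_N|\to\infty$ in probability along that subsequence.
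\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Here $\ell=O(\sqrt{nd})$, so Appendix~\ref{appA} applies. Since $\bm\Sigma=\bm I$, the change of variables made there is orthogonal, and we may compute in the original coordinates. If $\theta=0$, take $g_i=x_{1i}$. Let $\mathcal K$ consist of the indices $0$ and $1$ and the support of $\bs$. Then $|\mathcal K|=o(d)$, and $g_i$ depends only on coordinates in $\mathcal K$. The matrix $\mathcal I$ is block diagonal with respect to $\mathcal K$ and equals $a\bm I$ on its complement.

Work on the event $\bm\xi\in\partial J(\bh)$, where $|\xi_j|\le f\lambda=O(\sqrt n)$. By this bound and Lemma~\ref{lem:basic}(d),
\[
|\Lambda|\le\|\bm\xi_{\mathcal K}\|/n=o(\sqrt\kappa),\qquad\|\bm u\|\le\|\De_{\mathcal K}\|=O_p\big(\sqrt{|\mathcal K|/n}+\kappa\big)=o_p(\sqrt\kappa).
\]
Since $\xi_j\widehat\beta_j=f\lambda|\widehat\beta_j|$ for $j\ge1$, we also have $|\theta\Lambda-M|\le2f\lambda\sqrt{|\mathcal K|}\,\|\De\|/n=o_p(\kappa)$.

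Let $\eta_h(x)=\mathrm{sign}(x)(|x|-h)_+$. For $j\notin\mathcal K$, Lemma~\ref{lem:basic}(d) says that $na\Delta_j=\eta_{f\lambda}(S_j+\rho_j)$. The map $\eta_h(x)$ is 1-Lipschitz in each of $x$ and $h$, so dropping $\bm\rho$ changes these coordinates of $\De$ by a vector of norm $O_p(\kappa)$. Given the responses and the variables in $\mathcal K$, the $S_j$ with $j\notin\mathcal K$ are independent $\mathcal N(0,n\av{\varepsilon_i^2})$. Also $E\{\eta_t(G)^2\}=A_2(t)$ and $E\{G\eta_t(G)\}=A_0(t)$. The law of large numbers and (\ref{tau}) therefore give
\[
a\sigma^2=\kappa A_2(t)+o_p(\kappa),\qquad a\tau=\kappa A_0(t)+o_p(\kappa+n^{-1/2}).
\]
The expansion follows from (\ref{general}) and (\ref{reduce}).

The ratio $A_2(t)/A_0(t)$ equals $E(W^2)$, where $W$ has density proportional to $e^{-tx-x^2/2}$ on $x>0$. Its derivative in $t$ is $-\Cov(W^2,W)<0$, and it decreases from 1 to 0. By Lemma~\ref{lem:sign}, $B_1/(B+B_1)\in(0,1)$ when $\alpha\ne0$, so $K$ has exactly one zero. If $\|\bs\|_1=O(1)$, then $\kappa M=o(n^{-1/2})$, and the last claim follows as in Corollary~\ref{cor:limits}(i).
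\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greg}]
Use the coordinates of Appendix~\ref{appA}. Let $\widehat{\bm\omega}$ be the least squares coefficient vector, and let $\bm\omega=E(\x_iy_i)=(E(y_i),\theta a,\bm0^T)^T$. On $\mathcal E$ we have $\bm X^T\bm X\succ(n/4)\bm I$. Since $E\|\sum_{i\le n}\x_i(y_i-\x_i^T\bm\omega)\|^2\le Cnd$, it follows that $\|\widehat{\bm\omega}-\bm\omega\|=O_p(\sqrt\kappa)$.

With bars denoting means, the GREG is $\bar y_s+(\bar\x_U-\bar\x_s)^T\widehat{\bm\omega}$. The fitted slopes are functions of $(g_i,y_i,\z_i-\bar\z_s)_{i\le n}$, and so are independent of $\bar\z_U-\bar\z_s\sim\mathcal N(\bm0,(1-f)n^{-1}\bm I)$. Also $\bar g_U-\bar g_s=O_p(n^{-1/2})$. Replacing $\widehat{\bm\omega}$ by $\bm\omega$ therefore changes the GREG by $O_p(\sqrt{\kappa/n})$.

The error that remains is the sample mean minus the population mean of $h_i=y_i-\x_i^T\bm\omega$. These variables are independent, with a fixed law of finite variance at least $a$, so H\'ajek's theorem applies. The variance estimator is consistent because $\|\bm X(\widehat{\bm\omega}-\bm\omega)\|^2/n=o_p(1)$.
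\end{proof}

\end{document}
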